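# The Price of Selecting Predicates by Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a decision tree must grow when its predicates are selected by accuracy and entropy is used only to break ties. We assume weak learnability and a search space of conjunctions over $n$ basic predicates. Entropy then reaches any fixed error with a number of leaves independent of $n$. We show that accuracy with tie-breaking needs polynomially many, and we find the exact degree for every number of classes, conjunction length and advantage, and for all target errors outside one geometric sequence. Up to a logarithmic factor, the same polynomial gives the number of training examples needed. No other tie-breaker, and no method of post-pruning, lowers the degree.

## 1 Introduction

This paper is about $Acc^*$, the predicate selection function proposed by Ng and Lloyd [12] for structural decision trees. At each node, $Acc^*$ takes a most accurate predicate and settles ties by entropy. Accuracy comes first because it allows a large predicate space to be searched with a simple bound [3]. The tie-breaker keeps the tree growing when no predicate improves accuracy, which is the situation that prevents plain accuracy from being a boosting algorithm in the sense of Kearns and Mansour [8].

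Does the tie-breaker restore the boosting guarantee? There is a reason for doubt, and it is specific to large predicate spaces. A predicate that corrects a single example overrules the tie-breaker, and a large space may contain many such predicates.

We answer the question as follows. Suppose there are $c$ classes, the search space consists of the conjunctions of at most $k$ literals over $n$ basic predicates, and the literals are weak hypotheses with advantage $\gamma$. Put $R=\big((1+2\gamma)/(1-2\gamma)\big)^k$. For each integer $r\ge0$, the infimum of the errors that $Acc^*$ can guarantee with $O(n^{kr})$ leaves is exactly

$$\frac{c-1}{R+c-1}\left(\frac{2(c-1)}{R+2c-3}\right)^{r}.$$

So $Acc^*$ does reach every positive error with a tree of polynomial size. But each step down this geometric sequence multiplies the size of the tree by the size of the search space.

The upper bound is proved in Section 3. The lower bound, proved in Section 4, applies to every selection function that maximizes accuracy. Section 5 combines them and examines two possible remedies: longer conjunctions and a minimum gain.

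Two kinds of pruning occur in this subject. Predicate pruning shortens the search at a node and does not change the predicate selected. Post-pruning replaces subtrees of the grown tree by leaves. Our bounds concern the best tree that post-pruning can deliver.

## 2 Induction of Trees from Weak Predicates

Fix integers $c\ge2$ and $k\ge1$ and a real number $0<\gamma<1/2$. Write $\alpha=\frac12+\gamma$ and $\beta=\frac12-\gamma$. The classes are the residues modulo $c$.

**Definition 1.** A *problem* consists of a finite set $\mathcal X$ of individuals, each having a class, a distribution $D$ with support $\mathcal X$, and a set of at most $n$ *basic predicates* on $\mathcal X$, where $n\geq 2$. A *literal* is a basic predicate or its negation. The search space $\mathcal S$ is the set of conjunctions of at most $k$ literals. Its size is $m\le(2n+1)^k$.

A tree is grown from a *weighting* $w$, by which we mean a probability distribution on $\mathcal X$. This will be either $D$ or the empirical distribution of a sample from $D$. We identify a node with the set of individuals that reach it. For $U\subseteq\mathcal X$, let $w_j(U)$ be the weight of class $j$ in $U$, and let

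$$\mathrm{err}(U)=w(U)-\max_j w_j(U).$$

We call $U$ *pure* if $\mathrm{err}(U)=0$. Unless stated otherwise, leaves are labelled by majority. The *error* of a tree is the $w$-weight of the individuals it misclassifies, and its *true error* is their $D$-weight.

**Definition 2.** The *accuracy gain* of $p\in\mathcal S$ at $U$ is

$$\Delta(U,p)=\mathrm{err}(U)-\mathrm{err}(U\cap p)-\mathrm{err}(U\setminus p),$$

and $\Delta^*(U)=\max_p\Delta(U,p)$. The *entropy gain* $I(U,p)$ is $w(U)$ times the mutual information, in nats, between $p$ and the class, conditional on $U$.

A selection function is *accuracy-greedy* if it always chooses a predicate with $\Delta(U,p)=\Delta^*(U)$. The function $Acc^*$ chooses, among these predicates, one that maximizes $I(U,p)$.

Nodes are split until they are pure. A *pruned subtree* of the result is obtained by turning some nodes into leaves. Every stopping rule, every order of expanding nodes and every post-pruning method yields a pruned subtree.

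**Definition 3.** A problem has *advantage* $\gamma$ if the following holds for any two classes $i\ne j$. For every distribution on the individuals of these two classes, some literal agrees with the statement "the class is $i$" with probability at least $\alpha$.

For two classes, this is the weak hypothesis assumption of [8].

**Definition 4.** Let $R=(\alpha/\beta)^k$ and

$$\eta=\frac{c-1}{R+c-1},\qquad \theta=\frac{2(c-1)}{R+2c-3}.$$

The *critical errors* are $e_r=\eta\,\theta^r$ for $r=0,1,2,\dots$.

Both $\eta$ and $\theta$ lie in $(0,1)$. Roughly, $\eta$ is the error rate at which weak predicates stop improving accuracy. The next example shows where $\theta$ comes from.

*Example 5.* Let $c=2$, $k=1$ and $\gamma=0.1$, so that $\eta=0.4$ and $\theta=0.8$. Consider a node with class counts $(60000,40000)$. A predicate covering $(24000,24000)$ is correct on 60% of each class, yet its accuracy gain is zero.

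Suppose there are also 100 disjoint predicates, each covering $(399,400)$. Accuracy prefers these. It splits them off one at a time, which reduces the number of errors only from 40000 to 39900. Each piece is almost balanced, so a weak predicate now brings its error rate back to 40%, leaving about 32000 errors in all. We are in the original position again, with 200 nodes in place of one and $0.8$ times the error. ◀

Constants in asymptotic notation may depend on $c$, $k$, $\gamma$, $r$ and the target error, but never on $n$ or on the problem.

## 3 An Upper Bound for Accuracy with Tie-Breaking

In this section we fix a problem with advantage $\gamma$ and an arbitrary weighting. We show that nothing essentially worse than Example 5 can happen. We first record what the weak predicates offer at a node.

**Proposition 6.** *Let $U$ be a node that is not pure, and let $a\ge b$ be its two largest class weights. Then*

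$$\Delta^*(U)\ge\alpha^kb-\beta^ka\qquad\text{and}\qquad \max_p I(U,p)\ge\frac{4\gamma^2}{c-1}\,\mathrm{err}(U).$$

*Proof.* Let $t$ and $j$ be the classes of weights $a$ and $b$. By the minimax theorem (see [7]), there is a random literal that holds with probability at least $\alpha$ on each individual of class $j$, and with probability at most $\beta$ on each individual of class $t$.

Let $p$ be the conjunction of $k$ independent copies of this literal. Labelling $U\cap p$ by $j$ and the rest by $t$ shows that $\Delta(U,p)\ge w_j(U\cap p)-w_t(U\cap p)$. Taking expectations gives the first inequality.

By averaging, there is also a literal $h$ whose frequencies $q_j$ and $q_t$ in classes $j$ and $t$ of $U$ differ by at least $2\gamma$. Let $q$ be its frequency in $U$. Pinsker's inequality gives

$$I(U,h)\ge 2b(q_j-q)^2+2a(q_t-q)^2\ge b(q_j-q_t)^2\ge4\gamma^2b.$$

Finally, $b\ge \mathrm{err}(U)/(c-1)$. □

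It follows that every split made by $Acc^*$ has a positive accuracy gain or a positive entropy gain. No predicate is therefore used twice on a path, and the tree has depth at most $m$.

We next introduce a potential that equals the error when the two leading classes are tied and exceeds it otherwise.

**Definition 7.** For $U\subseteq\mathcal X$, let $\Psi(U)=w(U)-\frac12\max_{i\ne j}\big(w_i(U)+w_j(U)\big)$.

**Proposition 8.** *The function $\Psi$ is non-negative and has the following properties.*

1. *If $U$ and $V$ are disjoint, then $\Psi(U)+\Psi(V)\le\Psi(U\cup V)$.*
2. *If $w_j(U)\ge w_t(U)$ for some $j\neq t$, then $\Psi(U)\le w(U)-w_t(U)$.*
3. *$\mathrm{err}(U)\le\min\{\eta\, w(U),\ \theta\,\Psi(U)\}+\Delta^*(U)/\beta^k$.*

*Proof.* Non-negativity and Parts 1 and 2 are immediate from the definition. Part 3 is trivial if $U$ is pure. Otherwise, put $E=\mathrm{err}(U)$ and $d=\Delta^*(U)/\beta^k$. In the notation of Proposition 6, we have $a\ge Rb-d$ and $b\ge E/(c-1)$. Hence

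$$w(U)=E+a\ge E/\eta-d$$

and

$$\Psi(U)=E+\frac{a-b}{2}\ge E+\frac{(R-1)E}{2(c-1)}-\frac d2=E/\theta-\frac d2.$$

Since $\eta,\theta<1$, the result follows. □

**Proposition 9.** *Let $r\ge0$ and $\varepsilon>e_r$. The $Acc^*$ tree has a pruned subtree with error at most $\varepsilon$ and $O(m^r)=O(n^{kr})$ leaves.*

*Proof.* Put

$$\delta=\frac{\varepsilon-e_r}{r+4},\qquad \kappa=\min\Big\{\delta\beta^k,\frac{4\gamma^2\delta}{c-1}\Big\},\qquad K=\Big\lceil\frac{1+\ln c}{\kappa\delta}\Big\rceil .$$

Call a node $U$ *nearly pure* if $\mathrm{err}(U)\le\delta w(U)$. Any other node is split by some predicate $p$. Call it *fast* if $\Delta(U,p)+I(U,p)\ge\kappa w(U)$, and *slow* otherwise. At a slow node,

$$0<\Delta^*(U)\le\delta\beta^kw(U).\tag{1}$$

The second inequality holds because $\Delta^*(U)=\Delta(U,p)$. If the first failed, all predicates would tie, and the node would be fast by Proposition 6.

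Let $t$ be a majority class of a slow node. Since the gain is positive, some class outweighs $t$ in one of the children. *Mark* one such child. The *rank* of a node is the number of marked nodes on the path from the root to it, counting the node itself.

Let $T$ be the subtree obtained by stopping each path at the first node that

- (a) is nearly pure, or
- (b) has $K$ fast proper ancestors, or
- (c) is slow and has rank $r$.

No rank in $T$ exceeds $r$. A leaf of $T$ is determined by the depths of the marked nodes on its path and by the branches taken at its fast ancestors. So $T$ has at most $2^K(m+1)^r$ leaves.

Leaves of type (a) contribute at most $\delta$ to the error.

Over the whole tree, the accuracy gains sum to at most $1$ and the entropy gains to at most $\ln c$. The weights of the fast nodes therefore sum to at most $(1+\ln c)/\kappa$. This sum counts the weight of each leaf of type (b) at least $K$ times. Hence these leaves have total weight at most $\delta$.

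It remains to treat type (c). Let $F_i$ be the set of slow nodes of rank $i$ in $T$ that have no slow proper ancestor of rank $i$. The members of $F_i$ are disjoint, and $F_r$ is the set of leaves of type (c). Let $E_i=\sum_{U\in F_i}\mathrm{err}(U)$. By (1) and Part 3 of Proposition 8,

$$E_0\le\eta+\delta.$$

For $i<r$, let $M$ be the set of marked nodes of rank $i+1$ in $T$. Every member of $F_{i+1}$ is contained in a member of $M$. So (1) and Parts 1 and 3 of Proposition 8 give

$$E_{i+1}\le\theta\sum_{U\in F_{i+1}}\Psi(U)+\delta\le\theta\sum_{U\in M}\Psi(U)+\delta.\tag{2}$$

Now let $V$ be an internal node of $T$ of rank $i$, with children $V'$ and $V''$. We always have $\mathrm{err}(V)\ge\mathrm{err}(V')+\mathrm{err}(V'')$. If $V'$ is marked and $t$ is the majority class used to mark it, Part 2 gives

$$\mathrm{err}(V)=\big(w(V')-w_t(V')\big)+\big(w(V'')-w_t(V'')\big)\ge\Psi(V')+\mathrm{err}(V'').$$

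By induction from the leaves upwards, the error of any node of rank $i$ is at least the sum of $\Psi$ over the members of $M$ below it. Every member of $M$ lies below a member of $F_i$, so the last sum in (2) is at most $E_i$.

Thus $E_{i+1}\le\theta E_i+\delta$, and so $E_r\le e_r+(r+1)\delta$. The error of $T$ is at most $e_r+(r+3)\delta<\varepsilon$. □

Conditions (a)–(c) can be tested while the tree is being grown, so the full tree need never be built.

**Proposition 10.** *Let $\varepsilon>e_r$ and $0<\zeta<1$. From $O(n^{kr}\log n+\log(1/\zeta))$ independent examples, $Acc^*$ with a suitable stopping rule produces a tree of true error at most $\varepsilon$ with probability at least $1-\zeta$.*

*Proof.* Apply Proposition 9 to the empirical distribution, with target error $(\varepsilon+e_r)/2$. Let $L=O(n^{kr})$ be the resulting bound on the number of leaves. There are at most $(4cm)^L$ labelled trees with at most $L$ leaves. By Hoeffding's inequality and a union bound, $O(L\log(4cm)+\log(1/\zeta))$ examples ensure, with probability at least $1-\zeta$, that none of these trees has true error more than $(\varepsilon-e_r)/2$ above its error. □

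For comparison, suppose entropy is the selection function. Every node that is not nearly pure is then fast, and there are no leaves of type (c). The same proofs show that $O(1)$ leaves and $O(\log n+\log(1/\zeta))$ examples suffice for any fixed $\varepsilon>0$. This is the guarantee of [8] in qualitative form.

## 4 A Lower Bound for Every Tie-Breaker

Fix $r\ge1$ and $0<\varepsilon<e_{r-1}$. We construct a problem on which the process of Example 5 runs for $r$ rounds. There are two difficulties. The space $\mathcal S$ contains all conjunctions of $k$ literals, and none of them may offer a short cut. The process must also survive the replacement of $D$ by a sample. We describe the problem first, and then show that it forces every split.

Choose rational numbers $Q>R$ and $\pi$, with $\frac{Q+c-2}{Q+2c-3}<\pi<1$, such that

$$\eta'(\theta')^{r-1}>\varepsilon,\qquad\text{where}\quad\eta'=\frac{c-1}{Q+c-1},\quad\theta'=1-\pi+\frac{\pi(c-1)}{Q+c-2}.\tag{3}$$

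This is possible because $\eta'\to\eta$ and $\theta'\to\theta$ as $Q$ and $\pi$ approach their lower limits. The lower limit on $\pi$ ensures that

$$\lambda=\frac{c\,(Q-1)}{Q+c-1}\Big(\frac{\pi}{Q+c-2}-\frac{1-\pi}{c-1}\Big)$$

is positive. Fix an integer $B\ge2c/\lambda$. For a large integer $s$, put $s_\ell=cB^{\ell-1}s$ for $1\le\ell\le r$. Limits in this section are taken as $s\to\infty$.

Let $\nu_t$ be the distribution that gives probability $Q/(Q+c-1)$ to class $t$ and $1/(Q+c-1)$ to each other class. An individual and its class $y$ are generated in five steps, where $J$ is a constant to be fixed shortly.

1. Draw independent bits $g_1,\dots,g_{r-1}$, each equal to $1$ with probability $\pi$. These are the *switches*. Put $t_1=0$.
2. For $\ell=1,\dots,r-1$, draw a class $z_\ell$ as follows. Each class other than $t_\ell$ has probability $1/(c-1)$ if $g_\ell=0$, and $1/(Q+c-2)$ if $g_\ell=1$. The class $t_\ell$ has the remaining probability.
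   - If $z_\ell=t_\ell$, then *exit*: put $y=t_\ell$ and $z_{\ell+1}=\dots=z_r=0$, and go to Step 4.
   - Otherwise, put $t_{\ell+1}=t_\ell$ if $g_\ell=0$, and $t_{\ell+1}=z_\ell$ if $g_\ell=1$.
3. If no exit has occurred, draw $y$ from $\nu_{t_r}$ and put $z_r=y$.
4. Independently for each $\ell\le r$, draw an *address* $a_\ell$ uniformly from the vectors in $\{1,\dots,s_\ell\}^k$ whose coordinates sum to $z_\ell$ modulo $c$.
5. Independently for each set $A$ of classes, draw a string of $J$ bits, called *votes*. The string is uniform among those with exactly $\lceil\alpha J\rceil$ ones if $y\in A$, and among those with exactly $\lceil\alpha J\rceil$ zeros if $y\notin A$.

The individual consists of the switches, the addresses and the votes. Its class is determined by the votes. Let $D$ be its distribution and $\mathcal X$ the support of $D$. The basic predicates are the switches, the votes, and the *equations* stating that a given coordinate of a given address has a given value. There are $\Theta(s)$ of them.

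On every individual, at least a fraction $\alpha$ of the votes for $A$ agree with the statement $y\in A$. The problem therefore has advantage $\gamma$. In fact, every division of the classes into two groups is weakly learnable.

Consider a non-contradictory conjunction of at most $k$ vote literals. As $J\to\infty$, its probability given the class tends to a product with one factor, $\alpha$ or $\beta$, for each distinct literal. The convergence is uniform over such conjunctions. Fix $R'$ with $R<R'<Q$. Then fix $J$ so large that all these probabilities are positive and change by a factor of at most $R'$ when the class is changed.

**Proposition 11.** *Condition on all the switches and on values of $z_1,\dots,z_{\ell-1}$ that cause no exit. Then $y$ has distribution $\nu_{t_\ell}$.*

*Proof.* We use downward induction on $\ell$. The case $\ell=r$ is Step 3. If $\ell<r$ and $g_\ell=0$, there is no exit at level $\ell$ and $t_{\ell+1}=t_\ell$. If $g_\ell=1$, each class $j\ne t_\ell$ has probability

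$$\frac1{Q+c-2}\sum_{z\ne t_\ell}\nu_z(j)=\frac1{Q+c-1}.\qquad\square$$

We now name the nodes that will appear in the tree.

**Definition 12.** A *plateau* of level $\ell$ is a set $V$ of individuals obtained by prescribing values of $a_1,g_1,\dots,a_{\ell-1},g_{\ell-1}$ that cause no exit. The class $t_\ell$ is constant on $V$ and is called its *leader*.

An *address test* of level $\ell$ is a conjunction of $k$ equations that specifies $a_\ell$ completely. These tests divide $V$ into *cells*, and $z_\ell$ is constant on each cell. A cell is *active* if $z_\ell\ne t_\ell$. A *remainder* of $V$ is a set obtained from $V$ by deleting zero or more active cells.

The only plateau of level 1 is $\mathcal X$. The following facts about a plateau $V$ of level $\ell$ with leader $t$ can be read off from the construction and Proposition 11.

We have $D(V)=\Theta(s^{-k(\ell-1)})$, and each cell has $D$-weight $\Theta(s^{-k\ell})$. The inactive cells contain only class $t$ and make up a positive constant fraction of $D(V)$. If $\ell=r$, an active cell contains only the class $z_r$.

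If $\ell<r$, the switch $g_\ell$ divides an active cell $C$ into two plateaus of level $\ell+1$, with leaders $t$ and $z=z_\ell$. Their $D$-weights are $\frac{1-\pi}{c-1}$ and $\frac{\pi}{Q+c-2}$ times $cD(V)/s_\ell^k$, respectively. Hence

$$D_z(C)-D_t(C)=\lambda D(V)/s_\ell^k.\tag{4}$$

On the other hand, an address test $p$ of level greater than $\ell$ satisfies

$$D(V\cap p)\le cD(V)/s_{\ell+1}^k\le\tfrac12\lambda D(V)/s_\ell^k.\tag{5}$$

The next definition lets us treat $D$ and its samples together.

**Definition 13.** A *line* is a subset of $\mathcal X$ obtained by fixing everything except one coordinate of one address, and forbidding at most $k$ values of that coordinate. A weighting $w$ is *faithful* if $|w(L)-D(L)|\le s^{-1/4}D(L)$ for every line $L$.

The class is constant on a line. Under a faithful weighting, the class weights of any disjoint union of lines are therefore within a factor $1\pm s^{-1/4}$ of their values under $D$. In particular, a non-empty union of lines has positive weight.

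**Proposition 14.** *The empirical distribution of $\Theta(s^{kr})$ independent examples is faithful with probability $1-o(1)$.*

*Proof.* Every individual has probability $\Theta(s^{-kr})$. Membership of $\mathcal X$ depends on an address coordinate only through its residue modulo $c$, so a non-empty line has at least $s-k$ members. Its expected number of examples is thus $\Omega(s)$. By Chernoff's bound, it violates the condition with probability $\exp(-\Omega(\sqrt s))$. There are only polynomially many lines. □

From now on, $w$ is faithful and $s$ is sufficiently large. The main step is to show that only an address test can change the majority class of a remainder.

**Proposition 15.** *There is a constant $\sigma<1$ with the following property. Let $U$ be a remainder of a plateau $V$ of level $\ell$ with leader $t$. Suppose that neither $p\in\mathcal S$ nor its negation is an address test of level at least $\ell$. Then, for $W=U\cap p$ and for $W=U\setminus p$,*

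$$w_j(W)\le\sigma\,w_t(W)\qquad\text{for all }j\ne t.$$

*If $U=V$, both sets are disjoint unions of lines.*

*Proof.* We first treat $U\cap p$, assuming only that $p$ itself is not such a test. We may suppose $U\cap p\neq\emptyset$ and drop the literals of $p$ that concern the values prescribed by $V$.

Let $i\ge\ell$. Some coordinate of $a_i$ occurs in no unnegated equation of $p$, and at most $k$ of its values are forbidden. So the probability, given $z_i$, that $a_i$ satisfies the literals of $p$ concerning it is $1+O(1/s)$ times a positive number that does not depend on $z_i$.

Among the level-$\ell$ addresses that have sum $z$ modulo $c$ and satisfy these literals, let $f_z$ be the fraction whose cells have not been deleted. Then $0\le f_z\le1$ and $f_t=1$. Let $\varphi_j$ be the probability that the vote literals of $p$ hold, given class $j$. Let $P(z,j)$ be the probability, given $V$, that $z_\ell=z$, $y=j$ and the switch literals of $p$ hold. Since Steps 4 and 5 use independent randomness,

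$$D_j(U\cap p)=\big(1+O(1/s)\big)\,Z\,\varphi_j\sum_zf_zP(z,j),\tag{6}$$

where $Z$ does not depend on $j$.

Let $j\ne t$. Proposition 11 gives $\sum_zP(z,t)=Q\sum_zP(z,j)$. Moreover, $P(z,t)\le QP(z,j)$ for every $z\ne t$. For $\ell<r$ this follows from Proposition 11 at level $\ell+1$, and for $\ell=r$ we have $P(z,t)=0$. Therefore

$$\sum_zf_z\big(P(z,t)-QP(z,j)\big)=\sum_{z\ne t}(1-f_z)\big(QP(z,j)-P(z,t)\big)\ge0.$$

Since $\varphi_j\le R'\varphi_t$, equation (6) yields

$$D_j(U\cap p)\le\big(1+O(1/s)\big)\frac{R'}{Q}\,D_t(U\cap p).$$

Fix $\sigma$ with $R'/Q<\sigma<1$. If $\ell<r$ or $U=V$, the definition of $U$ does not involve $a_r$. Then $U\cap p$ is a disjoint union of lines along a coordinate of $a_r$, and the inequality for $w$ follows from faithfulness. If $\ell=r$, deleting active cells removes nothing of class $t$, so the general case follows from the case $U=V$.

We turn to $U\setminus p$. If $p=h_1\wedge\dots\wedge h_d$, its complement is the disjoint union of the conjunctions $h_1\wedge\dots\wedge h_{i-1}\wedge\neg h_i$ for $i\le d$. Only the last of these can be an address test of level at least $\ell$. If it is, then $k\ge2$ by hypothesis and $h_d$ is a negated equation. In that case we reorder the literals to put $h_d$ first, after which none of the conjunctions is such a test. Now apply the first part to each of them and add. □

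**Proposition 16.**

1. *If a remainder contains an active cell of positive weight, every predicate of maximum accuracy gain splits off exactly one such cell.*
2. *On an active cell of level $\ell<r$, every predicate of maximum accuracy gain induces the same partition as $g_\ell$.*

*Proof.* A predicate and its negation induce the same partition. So the only predicates not covered by Proposition 15 that we need consider are address tests.

Let $V$ be a plateau of level $\ell$ with leader $t$, and let $p$ be an address test of level at least $\ell$. Both $V$ and $V\setminus p$ are disjoint unions of lines, so

$$w(V\cap p)\le D(V\cap p)+2s^{-1/4}D(V)=o(w(V)).\tag{7}$$

*Part 1.* Let $U$ be a remainder of $V$. It contains all the inactive cells, whose union is a disjoint union of lines, so $w_t(U)=\Omega(w(V))$. Proposition 15, applied to the empty conjunction, shows that $t$ outweighs every other class in $U$ by $\Omega(w(V))$.

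The predicates covered by Proposition 15 have gain zero. For an address test $p$ of level at least $\ell$, (7) shows that $t$ remains the majority class of $U\setminus p$. Thus

$$\Delta(U,p)=\max_jw_j(U\cap p)-w_t(U\cap p).$$

This is zero when $p$ tests for an inactive or deleted cell. If $\ell=r$, the gain from an active cell of $U$ is its weight, and we are done. If $\ell<r$, that gain is at least $(1-o(1))\lambda D(V)/s_\ell^k$, by (4) and faithfulness. For a test $p$ of a later level, $V\cap p$ is a disjoint union of lines along a coordinate of $a_\ell$. By (5), its gain is at most $(\frac12+o(1))\lambda D(V)/s_\ell^k$, which is smaller.

*Part 2.* Let $g_\ell$ divide the cell $C$ into the plateaus $V_0$ and $V_1$. Each has weight $\Omega(w(C))$ and their leaders differ, so $\Delta(C,g_\ell)=\Omega(w(C))$. An address test $p$ of level greater than $\ell$ gains at most $w(C\cap p)$. This is $o(w(C))$ by (7), applied to $V_0$ and $V_1$.

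For any other $p$, consider the four sets $V_b\cap p$ and $V_b\setminus p$, where $b=0,1$. By Proposition 15, each non-empty one has positive weight and has the leader of its plateau as its unique majority class. The unique best labelling of these sets is therefore the one made by $g_\ell$. The predicate $p$ can match it only if neither side of $p$ meets both $V_0$ and $V_1$. In that case $p$ induces the partition $\{V_0,V_1\}$. □

**Proposition 17.** *Let $r\ge1$ and $0<\varepsilon<e_{r-1}$. There is a constant $b>0$ such that the following hold. In each part the problem has advantage $\gamma$ and at most $n$ basic predicates, and it serves for all accuracy-greedy selection functions at once.*

1. *For all large $n$, there is a problem such that every pruned subtree of the tree grown from $D$ has error greater than $\varepsilon$, unless it has at least $bn^{kr}$ leaves.*
2. *For all large $N$ and all $n$ with $N\le bn^{kr}$, there is a problem such that, with probability tending to 1 as $N\to\infty$, every pruned subtree of the tree grown from $N$ independent examples has true error greater than $\varepsilon$, however its leaves are labelled.*

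*Proof.* Proposition 16 determines the tree grown from a faithful weighting, up to the order in which cells are removed. Each plateau loses its active cells of positive weight one by one, after which it is pure. At levels below $r$, every active cell has positive weight and is split into two plateaus. At level $r$, the active cells are pure.

Let $T$ be a pruned subtree that splits off exactly $q$ cells of level $r$. Add to $T$ all the splits made above the plateaus of level $r$, and label the leaves by majority under $D$. This cannot increase the true error. Each plateau of level $r$ now ends in a remainder that is labelled by its leader, by Proposition 15 with $w=D$. So every active cell of level $r$ that has not been split off is misclassified.

The plateaus of level $r$ have total $D$-weight $(\theta')^{r-1}$, and their active cells carry a fraction $\eta'$ of it. The true error of $T$ is thus at least

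$$\eta'(\theta')^{r-1}-O(qs^{-kr}).$$

By (3), there is a constant $b'>0$ such that this exceeds $\varepsilon$ whenever $q\le b's^{kr}$.

For Part 1, take $w=D$ and the largest $s$ that gives at most $n$ basic predicates. Then $s=\Theta(n)$, and $T$ has more than $q$ leaves.

For Part 2, take the least $s$ with $N\le b's^{kr}$. If $b$ is small enough, there are at most $n$ basic predicates. By Proposition 14, the sample is faithful with probability $1-o(1)$. Every cell that is split off contains an example, so $q\le N$. □

The probabilities in $D$ are rational with a common denominator $\Theta(s^{kr})$. Part 1 therefore applies to an ordinary training set with repetitions, on which the number of leaves needed is proportional to the number of examples. Yet a tree of constant size, using only the votes, classifies that training set perfectly.

## 5 The Exact Degree and Two Remedies

We can now state the answer to our question.

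**Theorem 18.** *Suppose $\varepsilon>0$ is not a critical error, and let $r\geq 0$ be least such that $e_r<\varepsilon$. In the worst case over problems with advantage $\gamma$ and at most $n$ basic predicates, the smallest pruned subtree of the $Acc^*$ tree with error at most $\varepsilon$ has $\Theta(n^{kr})$ leaves. If $r\ge1$, the number of examples that $Acc^*$ with post-pruning needs to reach true error $\varepsilon$ with fixed confidence is $\Omega(n^{kr})$ and $O(n^{kr}\log n)$. Both lower bounds hold for every accuracy-greedy selection function.*

*Proof.* Combine Propositions 9, 10 and 17. For $r=0$, the lower bound on the number of leaves is trivial. □

The theorem places $Acc^*$ strictly between its two ingredients. Entropy has degree 0 for every $\varepsilon$. Plain accuracy, which stops when no predicate has a positive gain, cannot guarantee any error below $\eta$. To see this, draw the class from $\nu_0$ and supply only the votes, so that the tree stops at the root with error $\eta'$. The theorem also supports the choice made in [12] in one respect: as far as the degree is concerned, entropy is an optimal tie-breaker.

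The first remedy one might try is to allow longer conjunctions. This lowers $r$ but enlarges the search space. Table 1 shows the net effect in one case.

**Table 1.** The degree $kr$ for $\gamma=0.1$ and $\varepsilon=0.05$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $c=2$ | 10 | 8 | 6 | 8 | 5 | 6 | 7 | 0 | 0 |
| $c=3$ | 21 | 18 | 15 | 12 | 10 | 6 | 7 | 8 | 0 |

The degree is not monotone in $k$. It vanishes exactly when $R>(c-1)(1-\varepsilon)/\varepsilon$. For small advantages, a bounded lookahead achieves almost nothing. Indeed, if $c$, $k$ and $\varepsilon<1-1/c$ are fixed and $\gamma\to0$, then $\eta\to1-1/c$ and $\ln(1/\theta)\sim2k\gamma/(c-1)$. Hence

$$kr\sim\frac{c-1}{2\gamma}\,\ln\frac{1-1/c}{\varepsilon},$$

and the right side does not involve $k$.

The second remedy is to insist on a minimum gain. For $0<\tau\le1$, let $Acc^*_\tau$ act as $Acc^*$ when $\Delta^*(U)\ge\tau w(U)$, and maximize entropy gain otherwise. Its accuracy search can still use the predicate pruning of [3], but more nodes may need a search by entropy. The threshold removes the dependence on $n$, and the same integer $r$ governs its effect.

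**Proposition 19.** *With $\varepsilon$ and $r$ as in Theorem 18, the worst-case number of leaves needed by $Acc^*_\tau$ is $\Theta(\min\{n^k,1/\tau\}^r)$, with constants independent of $\tau$.*

*Proof.* In the proof of Proposition 9, a node split by entropy is fast unless it is nearly pure. So slow nodes still satisfy (1), that proof applies unchanged, and in addition each slow node has accuracy gain at least $\tau w(U)$. The weights of the slow nodes thus sum to at most $1/\tau$.

Stop also at nodes with $\lceil1/(\tau\delta)\rceil$ slow proper ancestors. These nodes have total weight at most $\delta$, so the error is at most $e_r+(r+4)\delta=\varepsilon$. The depth is now at most $\min\{m,K+\lceil1/(\tau\delta)\rceil\}$, and this replaces $m$ in the count of leaves.

For the lower bound, we may assume that $\min\{n^k,1/\tau\}$ is large. When $w=D$, every split in Proposition 16 has gain $\Omega(s^{-k})$ times the weight of its node. Take $s$ to be a sufficiently small constant multiple of $\min\{n,\tau^{-1/k}\}$, rounded down. All these gains then pass the threshold, so $Acc^*_\tau$ grows the tree analysed in Proposition 17 and needs $\Omega(s^{kr})$ leaves. □

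We close this section with some limitations. The results are worst-case and the constants are large, so they do not conflict with the favourable experiments in [12]. We have not determined the size when $\varepsilon$ equals a critical error, and a factor $\log n$ separates the two bounds on the number of examples. The lower bound does not cover methods that restructure the tree after it is grown.

## 6 Related Work and Conclusion

The weaknesses of accuracy as a selection function were described by Breiman et al. [4]. Kearns and Mansour [8] proved that entropy and certain other concave functions boost, and explained why their argument fails for accuracy. Extensions to several classes and to noisy data appear in [5] and [1]. Our treatment of fast nodes is the potential argument of these papers. The tree sizes they obtain do not depend on the number of predicates.

The closest result we know is due to Nock and Henecka [13]. For two classes, they mix accuracy with the square-root function of [8], giving the latter a weight $\mu$, and obtain trees of size $(1/\varepsilon)^{O(1/(\mu\gamma^2))}$. This gives no bound in the limit $\mu\to0$, where the concave function becomes a tie-breaker.

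Devroye, Györfi and Lugosi [6, Chap. 20] prove consistency of a greedy error-minimizing tree whose tests are rectangles, an early sign that conjunctions help accuracy. Lubinsky used accuracy-like functions to speed up the search over complex splits [9] and to choose splits at the leaves [10]. Hiding information from a greedy learner in sums of attributes, as our addresses do, is a familiar device, and [2] uses parity-encoded addresses against impurity-based learners. Pruning bounds for entropy were given by Morishita and Sese [11], and can be used for the entropy searches of $Acc^*_\tau$.

The function $Acc^*$ is due to Ng and Lloyd [12], who evaluated it experimentally. The contribution of this paper is the exact polynomial degree of its worst-case tree size and sample complexity, together with a proof that no accuracy-greedy function does better. Entropy has no such dependence in tree size and only a logarithmic one in sample size. The worst-case cost of selecting by accuracy is therefore greatest for the large search spaces in which its predicate pruning is most useful.
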